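\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}

\title{Multirate Acceleration for a Sequence of Linear Systems without Low-Rank Structure and Application to Transported Rough Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of subspace acceleration for a sequence of linear systems relies on a compressible history of solutions. We show that the history can replace a preconditioner even when it cannot be compressed. The matrices may vary arbitrarily, provided that they remain uniformly equivalent to a known positive definite matrix $B$ of norm at most one and condition number at most $\kappa$. If the component of the solution at the eigenvalue $\lambda$ of $B$ varies at a rate of at most $\Omega(\lambda)$ per step, the cost is governed by the phase speed $s=\max\{1,\max_\lambda\Omega(\lambda)/\sqrt\lambda\}$ instead of $\sqrt\kappa$. We give an algorithm that, after a start-up phase, uses $s$ times polylogarithmically many matrix-vector products per step and controls the root mean square energy error. For $\Omega\le1$ and large dimension, this is optimal among deterministic algorithms up to logarithmic factors. We apply the result to finite element discretizations of elliptic equations on a box, with bounded measurable coefficients and square integrable sources carried by an unknown bi-Lipschitz flow that is analytic in time. On any quasi-uniform mesh of size $h$, all $O(1/h)$ systems in a fixed time interval are solved within the a priori discretization error by a total of $O(h^{-1}\log^4(1/h))$ nearest-neighbor products. Up to logarithms, this is the standard bound for a single unpreconditioned solve.
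\end{abstract}

\section{Introduction}

Simulations of plasmas and incompressible fluids couple an evolution equation with an elliptic constraint. After discretization, the constraint becomes a sequence of linear systems
\begin{equation}\label{eq:seq}
A_ix_i=b_i,\qquad A_i\in\R^{n\times n},\qquad i=0,1,\dots,N-1,
\end{equation}
each of which has to be solved before the next one is known. An isolated positive definite system of condition number $\kappa$ requires of the order of $\sqrt\kappa\log(1/\eps)$ matrix-vector products in the worst case~\cite{NY,DEM}. On a mesh of size $h$ one has $\sqrt\kappa\sim1/h$, the number of products needed for information to cross the mesh. We ask how much of this cost can be removed by using earlier solutions.

Projection methods~\cite{Fischer,ACW} extract an initial guess from the span of these solutions. Guido, Kressner and Ricci~\cite{GKR} combined projection with a randomized range finder and applied it to plasma turbulence; see~\cite{SEGK} for a variant with exponential weights. For data that are analytic in time, they proved that the guess improves rapidly with the length of the history, building on the stable extrapolation of Demanet and Townsend~\cite{DT}. Two difficulties remain. First, a rough field that is transported across a mesh is also rough in time, and its snapshots need not lie close to a small subspace~\cite{OR}. Second, the history itself is inexact. Analyses that account for this, such as those of prediction--correction methods~\cite{BCS,KMT}, let the solver contract the error enough to offset its amplification by the extrapolation. Without a preconditioner, a contraction by a fixed factor already costs of the order of $\sqrt\kappa$ products.

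In this paper, we overcome both difficulties. In a transported field, the components that are expensive for an iterative solver are those that change slowly. A spatial frequency $k$ takes about $1/(kh)$ products to resolve, but for a time step of order $h$ it also takes about $1/(kh)$ steps to change. We therefore extrapolate each spectral band on its own time scale. The results, all for exact arithmetic, are as follows.
\begin{enumerate}
\item For matrices that are uniformly equivalent to a fixed one, with no regularity in time, $\sqrt\kappa$ can be replaced after a start-up phase by a phase speed $s$ of the solution, at the price of logarithmic factors (Theorem~\ref{thm:main}). Perturbations are amplified by at most a constant in the mean square.
\item In large dimension, and for rates of at most one per step, no deterministic algorithm does better by more than logarithmic factors (Theorem~\ref{thm:lower}). Extrapolation with fixed weights followed by a fixed polynomial iteration needs of the order of $\min\{\eps^{-1/2},\kappa^{1/4}\}$ iterations even for bounded $s$, however long the history (Theorem~\ref{thm:barrier}).
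\item For rough data carried through a box by a bi-Lipschitz flow that is analytic in time, $s$ is logarithmic in $1/h$ (Theorem~\ref{thm:pde}). This includes examples in which the $N$ solutions have numerical rank at least of order $N/\log N$ (Proposition~\ref{prop:rank}).
\end{enumerate}
To our knowledge, a polylogarithmic number of unpreconditioned products per step was not previously known to suffice for such data.

Several ingredients have a history of their own. Updating long-range interactions less often is the idea of multiple time stepping in molecular dynamics~\cite{STS,STH}. Decompositions of an inverse into polynomials of increasing degree appear in~\cite{Bauerschmidt,PS}, and the iteration with a reference operator goes back at least to~\cite{CG}. Artificial compressibility~\cite{Chorin} and local electrostatics~\cite{RM} avoid global solves by modifying the dynamics. Our contribution is to combine the bands into a causal operator that has high order and, at the same time, norm close to one. This is what permits rough time-dependent matrices and an inexact history.

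Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} contains its analysis and the lower bounds, and Section~\ref{sec:pde} treats the application.

\section{Algorithm}\label{sec:alg}

Let $B$ be a symmetric positive definite matrix with spectrum in $[1/\kappa,1]$. We write $\|v\|_B=(v^TBv)^{1/2}$ and use the same symbol for the induced matrix norm. The algorithm only multiplies by $B$; it is not given a solver for $B$.

\begin{assumption}\label{ass:mat}
There is $\theta<1$ such that $K_i:=I-B^{-1}A_i$ satisfies $\|K_i\|_B\le\theta$ for all $i$. The solutions are normalized by $\|x_i\|_B\le1$.
\end{assumption}

After scaling, this covers all matrices, symmetric or not, that are uniformly bounded and coercive with respect to $\|\cdot\|_B$. The second assumption concerns only the solutions. Let $\D y_i=y_i-y_{i-1}$.

\begin{assumption}\label{ass:disp}
Let $R\ge1$ be an integer, let $0<\eps\le1/2$, and let $\Omega:[1/\kappa,1]\to(0,\infty)$ be continuous and nondecreasing. The sequence $(y_i)$ satisfies
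\begin{equation}\label{eq:disp}
\|\Omega(B)^{-R}\,\D^Ry_i\|_B\le\eps,\qquad R\le i<N,
\end{equation}
and its distance to the solutions is denoted by $\delta_i=\max_{l\le i}\|x_l-y_l\|_B$.
\end{assumption}

The sequence $(y_i)$ is not known to the algorithm. The typical order is $R=\lceil\log(1/\eps)\rceil$, for which \eqref{eq:disp} allows a component with eigenvalue $\lambda$ to oscillate with unit amplitude at any frequency up to $\Omega(\lambda)/\ee$. We count $R$ among the logarithmic factors and set
\[
s=\max\Big\{1,\ \max_{1/\kappa\le\lambda\le1}\frac{\Omega(\lambda)}{\sqrt\lambda}\Big\},\qquad L=R+\log(\kappa/\eps).
\]
Analyticity as in~\cite{GKR} gives a constant $\Omega$ proportional to $R\,\Delta t$. Transport will give $\Omega(\lambda)$ proportional to $\sqrt\lambda$, so that the upper part of the spectrum may change completely in one step.

The parameters of the method are
\begin{gather*}
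\eta=\frac{1-\theta}2,\qquad M=\Big\lceil\frac{9R^2}\eta\Big\rceil,\qquad J=1+\lceil\log_2\sqrt\kappa\rceil,\\
\gamma=\Big\lceil\frac{\ee s(M+2)(3J)^{1/R}}R\Big\rceil,\qquad \ell_j=2^{j-1}\quad(j=1,\dots,J).
\end{gather*}

\subsection{Spectral bands}

Let $T_q$ be the Chebyshev polynomial of degree $q$. We use the Fej\'er polynomials
\[
F_q(\lambda)=\frac{1-T_q(1-2\lambda)}{2q^2\lambda}=\frac{\sin^2q\vartheta}{q^2\sin^2\vartheta},\qquad\lambda=\sin^2\vartheta.
\]
They have degree $q-1$ and satisfy $F_q(0)=1$. Since $F_{2q}=F_q\cos^2q\vartheta$,
\begin{equation}\label{eq:fejer}
0\le F_{2q}(\lambda)\le F_q(\lambda)\le\min\{1,(q^2\lambda)^{-1}\},\qquad 0<\lambda\le1.
\end{equation}
Set $\psi_0=1$ and $\psi_j=(F_{\gamma\ell_j})^{\lceil R/2\rceil}$ for $1\le j\le J$. For $0\le j<J$, the difference $\chi_j=\psi_j-\psi_{j+1}$ vanishes at zero, so $\pi_j(\lambda)=\chi_j(\lambda)/\lambda$ is a polynomial. On $[1/\kappa,1]$, \eqref{eq:fejer} gives
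\begin{equation}\label{eq:bands}
0\le\chi_j\le\psi_j\le1,\qquad\sum_{j<k}\chi_j+\psi_k=1,\qquad\psi_j\Omega^R\le\Big(\frac s{\gamma\ell_j}\Big)^R\quad(j\ge1).
\end{equation}

The same polynomials provide a \emph{cold solve}, which uses no history. Let $q=\lceil\sqrt{2\kappa/\eta}\,\rceil$ and $p(\lambda)=(1-F_q(\lambda))/\lambda$. The iteration $z\gets z+p(B)(b_i-A_iz)$ has the error matrix $K_i+F_q(B)(I-K_i)$, whose norm is at most $\theta+\eta=1-\eta$. Starting from zero, it returns $\hat x_i$ with $\|\hat x_i-x_i\|_B\le\eps$ after $O(\sqrt\kappa L)$ products, for fixed $\theta$.

\subsection{Extrapolation from blocks}

On level $j$, the $l$th block consists of the steps $l\ell_j,\dots,(l+1)\ell_j-1$. For a sequence $w$, let $\bar w_l$ be its mean over this block. For $i$ in the $l$th block and $l\ge M+1$, define
\begin{equation}\label{eq:pred}
(P_jw)_i=\sum_{p=2}^{M+1}\alpha_p\bar w_{l-p},\qquad (P_j^\circ w)_i=\sum_{p=2}^{M+1}\alpha_p^\circ w_{(l-p)\ell_j}.
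\end{equation}
For $l\le M$ both are set to zero, and $P_0=P_0^\circ=I$. The weights depend on $j$ and on the offset $i-l\ell_j$. Block $l-1$ is left out so that there is time to process the data.

The relation $M\sim R^2$ is the one in~\cite{DT,GKR}. A large enough constant in it brings the amplification close to one, by an argument in the style of Ehlich and Zeller~\cite{EZ}.

\begin{lemma}\label{lem:pred}
The weights can be chosen such that the following hold for $j\ge1$.
\begin{enumerate}
\item[(a)] Both formulas in \eqref{eq:pred} reproduce polynomials of degree less than $R$, and $\sum_p|\alpha_p|$ and $\sum_p|\alpha_p^\circ|$ are at most $1+\eta$.
\item[(b)] The norm of $P_j$ on scalar sequences with the Euclidean norm is at most $1+\eta$.
\item[(c)] For $P\in\{P_j,P_j^\circ\}$ and $i\ge(M+1)\ell_j$,
\[
\|(Pw)_i-w_i\|_B\le3\Big(\frac{\ee(M+2)\ell_j}R\Big)^R\max_{R\le i'\le i}\|\D^Rw_{i'}\|_B.
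\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale time such that the target lies in $[0,1]$ and the $p$th sample is an average $\mu_p$ over points of $[-p,-p+1]$. Let $f$ have degree less than $R$, and let $F$ be the maximum of $|f|$ on $[-M-1,1]$. Markov's inequality gives $|f'|\le2R^2F/(M+2)$. One of the sampling intervals lies entirely within distance $3$ of a point where $F$ is attained. Therefore
\[
F\le\max_p|\mu_p(f)|+\frac{6R^2}{M+2}F\le\max_p|\mu_p(f)|+\frac\eta{1+\eta}F.
\]
Evaluation at the target is thus a functional of $(\mu_p(f))_p$ of norm at most $1+\eta$ with respect to the maximum norm. Extending it to $\R^M$ by the Hahn--Banach theorem proves (a).

The absolute row sums of $P_j$ are at most $1+\eta$. An absolute column sum is at most the mean of $\sum_p|\alpha_p|$ over the $\ell_j$ offsets, and hence also at most $1+\eta$. Schur's test gives (b).

For (c), let $i_0=(l-M-1)\ell_j$ and let $f$ be the polynomial of degree less than $R$ that agrees with $w$ at $i_0,\dots,i_0+R-1$. Summing $\D^R(w-f)=\D^Rw$ a total of $R$ times gives
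\[
\|w_{i_0+k}-f(i_0+k)\|_B\le\binom kR\max_{R\le i'\le i}\|\D^Rw_{i'}\|_B,\qquad 0\le k\le i-i_0.
\]
Now use (a), $\binom kR\le(\ee k/R)^R$ and $i-i_0<(M+2)\ell_j$.
\end{proof}

The weights are independent of the data and can be computed in advance by linear programming.

\subsection{The multirate iteration}

Let $k(i)$ be the number of levels $j\in\{1,\dots,J\}$ with $(M+1)\ell_j\le i$, that is, with enough history. The coarsest of them is supplied by occasional cold solves, and all the others by the output of the method itself. Let $m\ge1$ be the smallest integer with $\theta^m\le\eps\eta/8$.

\begin{algorithm}[H]
\caption{Step $i$ of multirate acceleration, with $k=k(i)$}\label{alg}
\begin{algorithmic}[1]
\If{$k=0$}
\State Compute $\tx_i=\hat x_i$ by a cold solve
\Else
\State $c_i=\sum_{j=1}^{k-1}\pi_j(B)(P_jv)_i+\psi_k(B)(P_k^\circ\hat x)_i$\label{line:c}
\State From $z=0$, repeat $m$ times: $z\gets\pi_0(B)\big(b_i+(B-A_i)z\big)+c_i$\label{line:it}
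\State $\tx_i=z$
\EndIf
\State $v_i=b_i+(B-A_i)\tx_i$
\State For $1\le j<J$, advance the application of $\pi_j(B)$ to the mean of $v$ over the preceding block of level $j$\label{line:bg1}
\State For $\max\{k,1\}\le j\le J$, advance the computation of $\psi_j(B)\hat x_{i'}$, where $i'$ is the first step of the preceding block of level $j$\label{line:bg2}
\end{algorithmic}
\end{algorithm}

Each task in lines~\ref{line:bg1} and~\ref{line:bg2}, including the cold solve, is spread evenly over the $\ell_j$ steps of the current block. There is no task during block $0$. Because \eqref{eq:pred} omits the latest block, line~\ref{line:c} is a linear combination of at most $JM$ vectors that are already available. Line~\ref{line:bg2} keeps $O(J)$ earlier matrices in use. If they cannot be kept, the cold solves can be done at once, with the same bound on the total cost.

\section{Convergence Analysis}\label{sec:conv}

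\subsection{Accuracy and cost}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:mat} and~\ref{ass:disp}, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Big(\sum_{i<N}\|\tx_i-x_i\|_B^2\Big)^{1/2}\le\frac{20}{1-\theta}\Big(\sum_{i<N}(\eps+\delta_i)^2\Big)^{1/2}.
\end{equation}
Step $i$ uses at most
\begin{equation}\label{eq:cost}
CL^3\Big(s+\frac{\sqrt\kappa}{i+1}\Big)
\end{equation}
vector updates and products with $B$ or with matrices $A_l$, $l\le i$, where $C$ depends only on $\theta$. The algorithm stores at most $CL^3$ vectors and computes no inner products.
\end{theorem}

The algorithm does not depend on $N$, so \eqref{eq:main} holds on every initial segment. If $y=x$, replacing $\eps$ by $\eps/\sqrt N$ and $\Omega$ by $N^{1/(2R)}\Omega$ gives an error $O(\eps)$ at every single step. For $R\ge\log N$ this changes \eqref{eq:cost} only by a constant.

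\subsubsection{Proof of Theorem~\ref{thm:main}}

For a sequence of vectors, write $\|w\|^2=\sum_{i<N}\|w_i\|_B^2$, and let $\|\delta\|^2=\sum_{i<N}\delta_i^2$. With $k=k(i)$, define operators on sequences by
\[
(Sw)_i=\sum_{j=0}^{k-1}\chi_j(B)(P_jw)_i,\qquad(S^\circ w)_i=\psi_k(B)(P_k^\circ w)_i.
\]

\begin{lemma}\label{lem:S}
For every sequence $w$, one has $\|Sw\|\le(1+\eta)\|w\|$. For the sequence $y$ of Assumption~\ref{ass:disp}, one has $\|(Sy+S^\circ y-y)_i\|_B\le\eps$ for all $i$.
\end{lemma}

\begin{proof}
Expand in an eigenbasis of $B$. On the scalar sequence belonging to an eigenvalue $\lambda$, the operator $S$ acts as $\sum_{j<J}\chi_j(\lambda)\mathbf 1_{\{k(i)>j\}}P_j$. The coefficients $\chi_j(\lambda)$ are nonnegative and sum to at most one, so Lemma~\ref{lem:pred}(b) gives the first claim.

By \eqref{eq:bands},
\[
(Sy+S^\circ y-y)_i=\sum_{j=1}^{k-1}\chi_j(B)(P_jy-y)_i+\psi_k(B)(P_k^\circ y-y)_i.
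\]
This vanishes for $k=0$. Otherwise, apply Lemma~\ref{lem:pred}(c) to the sequences $\chi_j(B)y$ and $\psi_k(B)y$. By \eqref{eq:disp}, \eqref{eq:bands} and the choice of $\gamma$, each of the at most $J$ terms has norm at most
\[
3\Big(\frac{\ee(M+2)\ell_j}R\Big)^R\Big(\frac s{\gamma\ell_j}\Big)^R\eps\le\frac\eps J.\qedhere
\]
\end{proof}

Let $e_i=\tx_i-x_i$. We first estimate the effect of stopping the iteration in line~\ref{line:it}. It has the form $z\gets Hz+f$, where $H=\chi_0(B)K_i$ has norm at most $\theta$. Its defect $\zeta_i=\tx_i-H\tx_i-f$ equals $-H^mf$. Hence $\|\zeta_i\|_B\le\theta^m(\|\zeta_i\|_B+2\|\tx_i\|_B)$, which gives
\begin{equation}\label{eq:zeta}
\|\zeta_i\|_B\le4\theta^m(1+\|e_i\|_B)\le\frac\eps4+\frac\eta2\|e_i\|_B.
\end{equation}
We put $\zeta_i=0$ if $k(i)=0$.

Since $b_i=A_ix_i$, we have $v_i=B(x_i+K_ie_i)$. Write $(Ke)_i=K_ie_i$, and set $\hat x_i=x_i$ at the steps whose cold solution is never used. The whole computation then reads $\tx=S(x+Ke)+S^\circ\hat x+\zeta$, or
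\begin{equation}\label{eq:err}
e=SKe+(S+S^\circ-I)y+(S+S^\circ-I)(x-y)+S^\circ(\hat x-x)+\zeta.
\end{equation}
By Lemma~\ref{lem:S}, the first term has norm at most $(1+\eta)\theta\|e\|\le(1-\eta)\|e\|$. Note that this uses nothing about the dependence of $K_i$ on $i$. The second term has norm at most $\eps\sqrt N$. Lemma~\ref{lem:pred}(a) gives $\|(S^\circ w)_i\|_B\le\frac32\max_{l\le i}\|w_l\|_B$. The third term is therefore bounded by $4\|\delta\|$, and the fourth by $\frac32\eps\sqrt N$. Together with \eqref{eq:zeta}, we obtain
\[
\frac\eta2\|e\|\le3\eps\sqrt N+4\|\delta\|\le5\big(N\eps^2+\|\delta\|^2\big)^{1/2},
\]
which implies \eqref{eq:main}.

It remains to count the products. We have $J,m=O(L)$ and $M=O(L^2)$. Moreover, $R\gamma=O(sR^2L^{1/R})=O(sL^2)$, as one sees by distinguishing $R\le\sqrt L$ from $\sqrt L<R\le L$. The degree of $\pi_0$ is at most $R\gamma$, so line~\ref{line:it} costs $O(sL^3)$. For $j\ge1$, the degrees of $\pi_j$ and $\psi_j$ are at most $2R\gamma\ell_j$. These filters thus cost $O(sL^2)$ per step on each level, and $O(sL^3)$ per step in total.

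With $k'=\max\{k(i),1\}$, the cold solves contribute
\[
O\Big(J+\sqrt\kappa L\sum_{j\ge k'}\ell_j^{-1}\Big)=O\big(J+\sqrt\kappa L/\ell_{k'}\big)
\]
products to step $i$. If $k(i)=J$, then $\ell_{k'}\ge\sqrt\kappa$. Otherwise $i+1\le2(M+1)\ell_{k'}$. This proves \eqref{eq:cost} for the products. Each level stores $O(M)$ vectors, and polynomials are applied by Clenshaw's recurrence, which gives the remaining claims.\qed

\subsection{Feedback through the time integrator}

In a simulation, $A_i$ and $b_i$ depend on the earlier outputs. Theorem~\ref{thm:main} covers this situation if the integrator is stable with respect to errors in the constraint.

\begin{corollary}
Let $x_i^*$ be the solutions in a run with exact solves, and suppose that $\|x_i^*-y_i\|_B\le\delta_*$ for a sequence satisfying \eqref{eq:disp}. Suppose that the run with Algorithm~\ref{alg} satisfies Assumption~\ref{ass:mat} and
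\[
\|x_i-x_i^*\|_B\le\frac{C_1}N\sum_{l<i}\|\tx_l-x_l\|_B,\qquad i<N.
\]
Then the root mean square of $\|\tx_i-x_i^*\|_B$ is at most $C(\eps+\delta_*)$, where $C$ depends only on $\theta$ and $C_1$.
\end{corollary}

\begin{proof}
Let $C_2=20C_1/(1-\theta)$. The Cauchy--Schwarz inequality and \eqref{eq:main} for the first $i$ steps give
\[
(\eps+\delta_i)^2\le2(\eps+\delta_*)^2+\frac{2C_2^2}N\sum_{l<i}(\eps+\delta_l)^2.
\]
By Gronwall's inequality, $\eps+\delta_i\le\sqrt2\,\ee^{C_2^2}(\eps+\delta_*)$. The claim follows from \eqref{eq:main} and $\|x_i-x_i^*\|_B\le\delta_i+\delta_*$.
\end{proof}

\subsection{Optimality of the phase speed}

Consider any deterministic algorithm that accesses the matrices through products and returns $\tx_i$ before it receives $b_{i+1}$. Its memory and its other operations are unrestricted. This includes deterministic projection, deflation and recycling methods~\cite{SSK}.

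\begin{theorem}\label{thm:lower}
For every $C_0\ge1$ there is $c>0$ with the following property. Let $\Omega\le1$, $\eps\le c$, $N\ge R\sqrt\kappa/c$ and $n\ge4\sqrt\kappa N$. Suppose that such an algorithm has root mean square error at most $C_0\eps$ in $\|\cdot\|_B$ whenever Assumptions~\ref{ass:mat} and~\ref{ass:disp} hold with $A_i=B$ and $y=x$. Then it uses at least $(cs/R-1)N$ products on one of these inputs.
\end{theorem}

For long sequences and $C_0=20$, the optimal cost per step therefore lies between $cs/R-1$ and $CL^3s$. For $\Omega(\lambda)=\lambda^\alpha$, it is $\kappa^{1/2-\alpha}$ up to logarithms if $0\le\alpha<1/2$, and at most polylogarithmic if $\alpha\ge1/2$. Transport is the borderline case.

\begin{proof}
We apply the resisting oracle of Nemirovski and Yudin~\cite{NY} repeatedly. We may assume $s>R/c$. Then $s=\Omega(\mu)/\sqrt\mu$ for some $\mu$, and for small $c$ the integer $r=\lfloor1/(2\sqrt\mu)\rfloor$ is at least $\max\{4,1/(4\sqrt\mu)\}$.

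Define a symmetric tridiagonal matrix $H\in\R^{r\times r}$ by
\[
w^THw=\frac14\sum_{k=1}^r(w_k-w_{k+1})^2,\qquad w_{r+1}=0.
\]
Since $w_k^2\le4r\,w^THw$, its spectrum lies in $[1/(4r^2),1]\subset[\mu,1]$. The vector with entries $\xi_k=2(r+1-k)/\sqrt r$ has $\|\xi\|_H=1$, and $H\xi$ is a multiple of the first unit vector.

Set $p=\lceil10C_0/\Omega(\mu)\rceil$ and $W=3Rp$, so that $W\le33C_0R/\Omega(\mu)\le N$. Let $\beta$ be the indicator of $\{0,\dots,2Rp-1\}$ convolved $R$ times with the uniform distribution on $\{0,\dots,p-1\}$. Then $0\le\beta\le1$, the value $1$ is taken at least $W/3$ times, and $|\D^R\beta|\le(2/p)^R$. Both $\beta$ and $\D^R\beta$ are supported in $[0,W)$.

Divide time into $\lfloor N/W\rfloor$ periods of length $W$. To period $l$ we assign a matrix $V_l\in\R^{n\times r}$, with the columns of all the $V_l$ orthonormal, and we set
\[
B=I+\sum_lV_l(H-I)V_l^T,\qquad x_i=5C_0\eps\sum_l\beta_{i-lW}V_l\xi.
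\]
This input is admissible, because $5C_0\eps\le1$ and
\[
\|\Omega(B)^{-R}\D^Rx_i\|_B\le5C_0\eps\Big(\frac2{p\,\Omega(\mu)}\Big)^R\le\eps.
\]

The columns are chosen during the run, each orthogonal to all columns, queries and outputs so far. The first column of $V_l$ is chosen at the start of period $l$ and determines the right-hand sides of that period. Column $k+1$ is chosen when the $k$th query of the period has been made, and any remaining columns are chosen at the end of the period. Since $H$ is tridiagonal, each answer depends only on columns that have already been chosen. If the number of queries exceeds $sN$, we complete the construction at once and are done. The bound on $n$ leaves room for all these choices.

Suppose that a period uses $q\le r/2-1$ products. Its outputs are then orthogonal to the columns $q+2,\dots,r$ of $V_l$, and hence
\[
\|\tx_i-x_i\|_B^2\ge\frac{r-q-1}r\|x_i\|_B^2\ge\frac12\|x_i\|_B^2.
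\]
Such a period contributes at least $25C_0^2\eps^2W/6$ to the sum of squared errors. There are at least $N/(2W)$ periods. If half of them were of this kind, the sum would exceed $C_0^2\eps^2N$. So at least $N/(4W)$ periods use more than $r/4$ products each, and the total is at least $Nr/(16W)\ge cNs/R$.
\end{proof}

\subsection{A barrier for a single extrapolation}

It is natural to ask whether one well-chosen initial guess would do as well as Algorithm~\ref{alg}. For $A_i=B$, a guess with fixed real weights $h_p$, followed by $q$ steps of a fixed polynomial iteration, gives
\begin{equation}\label{eq:stat}
\tx_i=x_i+r(B)\Big(\sum_{p=1}^{M'}h_p\tx_{i-p}-x_i\Big),\qquad \deg r\le q,\quad r(0)=1.
\end{equation}
The next result is reminiscent of Dahlquist's second barrier~\cite{Dahlquist}. A related limit on the convergence rate of exact tracking is given in~\cite{VSB}. We identify $\R^2$ with $\mathbb C$.

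\begin{theorem}\label{thm:barrier}
Let $r$ be real with $|r|\le1$ on $[0,1]$, and let $\eps\le1/4$. Suppose that for all $\lambda\in[1/\kappa,1]$, all $|\omega|\le\sqrt\lambda$ and all starting errors of modulus at most $\eps$, the scheme \eqref{eq:stat} with $B=\lambda I$ and $x_i=\ee^{\ii\omega i}$ satisfies $\limsup_NN^{-1}\sum_{i<N}|\tx_i-x_i|^2\le\eps^2$. Then
\[
q\ge c\min\{\eps^{-1/2},\kappa^{1/4}\}
\]
with an absolute constant $c>0$, regardless of $M'$.
\end{theorem}

After normalization, these sequences satisfy \eqref{eq:disp} with $R=\lceil\log(1/\eps)\rceil$ and $s=\ee$. Algorithm~\ref{alg} therefore handles them with $O(\log^3(\kappa/\eps))$ products per step after start-up. The theorem does not cover weights that depend on the data, as those of~\cite{GKR} do.

\begin{proof}
Let $g(z)=1-\sum_ph_pz^p$ and $f=1-r$. For $\lambda\in[1/\kappa,1]$,
\begin{equation}\label{eq:root}
f(\lambda)+r(\lambda)g(z)\ne0,\qquad|z|<1,
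\end{equation}
since otherwise a small multiple of $z^{-i}$ could be added to the errors. For $z=\ee^{-\ii\omega}$, the errors satisfy $e_i=r\sum_ph_pe_{i-p}-rg(z)z^{-i}$. Multiply by $z^i$ and average over $i<N$. The boundary terms vanish in the limit because $e_N=O(\sqrt N)$. We get $(f+rg(z))\bar e=-rg(z)$ for some $\bar e$ with $|\bar e|\le\eps$. Thus, wherever $r(\lambda)>0$,
\begin{equation}\label{eq:arc}
|g(\ee^{\ii\omega})|\le2\eps f(\lambda)/r(\lambda),\qquad|\omega|\le\sqrt\lambda.
\end{equation}
In particular $f\not\equiv0$, as $g(0)=1$.

Let $a=\min\{1/2,\max_{[0,1]}f\}$, $\rho=a/(1-a)\le1$ and $\beta=4q^2/\kappa$. We may assume $\beta\le1/2$. Since $0\le f\le4a$, Markov's inequality gives $f(\lambda)\le4aq^2\lambda$. Hence $f(1/\kappa)\le a\beta$, and $f(\lambda_1)=a$ for some $\lambda_1\ge1/(4q^2)>1/\kappa$. By continuity and \eqref{eq:root}, $g$ omits the interval $[-\rho,-\beta\rho]$ in the unit disk. Therefore
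\[
G=\Big(\frac{g+\beta\rho}{g+\rho}\Big)^{1/2}
\]
is analytic in the disk, with $\operatorname{Re}G>0$ and $G(0)\ge2^{-1/2}$.

On the arc $|\arg z|\le1/(2q)$, inequality \eqref{eq:arc} at $\lambda_1$ gives $|G|\le\tau:=(4\eps+2\beta)^{1/2}$. The function $G/(G+\tau)$ is thus bounded by $1$ in the disk and by $2^{-1/2}$ on the arc. The harmonic measure of the arc at $z_1=1-1/(2q)$ is bounded below by an absolute constant, so the two-constants theorem yields $|G(z_1)|\le C\tau$. On the other hand, Harnack's inequality gives $\operatorname{Re}G(z_1)\ge G(0)/(4q)$. It follows that $q^{-2}\le C'(\eps+q^2/\kappa)$, which proves the claim.
\end{proof}

\section{Application: Transported Rough Data}\label{sec:pde}

On the box $\mathcal B=(0,\pi)^d$, $d\in\{2,3\}$, we consider
\begin{equation}\label{eq:pde}
-\nabla\cdot(a(t,\cdot)\nabla\varphi(t))=g(t,\cdot),\qquad\varphi(t)\in H_0^1(\mathcal B),\qquad0\le t\le T,
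\end{equation}
with $0<a_0\le a\le1$. This is the type of equation used as a test case in~\cite{GKR}. In a plasma model, $a$, $g$ and $\varphi$ play the roles of density, vorticity and potential. We ask for regularity in time only along particle paths.

\begin{assumption}\label{ass:flow}
There are bi-Lipschitz homeomorphisms $\Phi_t$ of $\mathcal B$, with $\det\nabla\Phi_t$ bounded below by a positive constant, such that the maps
\[
t\mapsto\Phi_t\in W^{1,\infty},\qquad t\mapsto a(t,\Phi_t(\cdot))\in L^\infty,\qquad t\mapsto g(t,\Phi_t(\cdot))\in L^2
\]
are (i) real analytic on $[0,T]$, or (ii) of class $C^R$ on $[0,T]$ for a fixed $R\ge1$.
\end{assumption}

The flow is not known to the algorithm. Moving discontinuities are allowed, in which case $t\mapsto a(t,\cdot)$ is not even continuous in $L^\infty$. Case (i) is natural for ideal fluids, whose particle paths are analytic in time even if the vorticity is only H\"older continuous; see~\cite{ZF} and the earlier work of Serfati and Shnirelman discussed there.

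Let $V_h\subset H_0^1$ be the space of linear finite elements on a shape-regular, quasi-uniform simplicial mesh of size $h\le1/2$. Write $|u|_1=\|\nabla u\|_{L^2}$, and let $(\cdot,\cdot)_h$ be the lumped $L^2$ inner product. Choose $\Lambda$ of order $h^{-2}$ such that $|v|_1^2\le\Lambda(v,v)_h$ on $V_h$. At the times $t_i=i\Delta t\le T$, where $\Delta t=\nu h$ for a fixed $\nu>0$, define
\begin{gather*}
\Lambda(Bv,w)_h=(\nabla v,\nabla w),\qquad\Lambda(A_iv,w)_h=(a(t_i,\cdot)\nabla v,\nabla w),\\
\Lambda(b_i,w)_h=(g(t_i,\cdot),w),\qquad v,w\in V_h.
\end{gather*}
In the nodal basis normalized with respect to $\Lambda(\cdot,\cdot)_h$, the matrices $B$ and $A_i$ are diagonally scaled stiffness matrices and couple only neighboring nodes. We have $\|v\|_B=|v|_1$ and $\kappa\sim h^{-2}$. After scaling $g$, Assumption~\ref{ass:mat} holds with $\theta=1-a_0$.

Let $f_k$, $k\in\{1,2,\dots\}^d$, be the orthonormal sine basis of $L^2(\mathcal B)$. With $\hat u_k=(u,f_k)$, set
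\[
\mathcal E(u)^2=\sum_k\min\{1,h|k|\}^2|k|^2\hat u_k^2,\qquad\mathcal E_h=\sup_{0\le t\le T}\mathcal E(\varphi(t)).
\]
This is the usual a priori bound for the discretization error. In particular, $\mathcal E(u)\le h^\alpha\|(-\Delta)^{(1+\alpha)/2}u\|_{L^2}$ for $0\le\alpha\le1$.

\begin{theorem}\label{thm:pde}
Under Assumption~\ref{ass:flow}, Algorithm~\ref{alg} with $\eps=h$ and suitable $R$ and $s$ satisfies
\[
\Big(\frac1N\sum_{i<N}|\tx_i-\varphi(t_i)|_1^2\Big)^{1/2}\le C(h+\mathcal E_h).
\]
In case (i), step $i$ uses at most $C\log^4(1/h)+C(t_i+h)^{-1}\log^3(1/h)$ products, and all steps together use at most $Ch^{-1}\log^4(1/h)$. In case (ii), the total is at most $Ch^{-1-4/R}$. The constants depend on the data, on $\nu$ and on the mesh regularity, but not on $h$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:pde}}

We first show that the $k$th sine coefficient of $\varphi$ varies on the time scale $1/|k|$.

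\begin{lemma}\label{lem:modes}
One has $|\partial_t^R\hat\varphi_k(t)|\le\Gamma_R|k|^R$ for all $k$ and $t\in[0,T]$, with a constant $\Gamma_R$. In case (i) this holds for every $R$, with $\Gamma_R=CR!\,r^{-R}$ and $C,r>0$ independent of $R$.
\end{lemma}

\begin{proof}
Let $\mathcal J_t=\det\nabla\Phi_t$. The function $u(t)=\varphi(t)\circ\Phi_t\in H_0^1$ solves an elliptic problem with coefficient matrix $(a\circ\Phi_t)\mathcal J_t(\nabla\Phi_t)^{-1}(\nabla\Phi_t)^{-T}$ and source $(g\circ\Phi_t)\mathcal J_t$. The matrix is uniformly bounded and coercive, and both have the time regularity of Assumption~\ref{ass:flow}. Inversion of operators is analytic, so $t\mapsto u(t)\in H_0^1$ has the same regularity. A change of variables gives
\[
\hat\varphi_k(t)=\int_{\mathcal B}u(t)\,\mathcal J_t\,f_k\circ\Phi_t.
\]
In case (ii), differentiate $R$ times and use that the derivatives of $f_k$ of order $p$ are $O(|k|^p)$. In case (i), choose $r$ such that $u$ and $\Phi$ have bounded holomorphic extensions to the $2r$-neighborhood of $[0,T]$. Within distance $r/|k|$ of $[0,T]$ we have $|\operatorname{Im}\Phi_t|\le C/|k|$, so $f_k\circ\Phi_t$ is bounded independently of $k$. Cauchy's estimate gives the claim.
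\end{proof}

On an unstructured mesh, the eigenvectors of $B$ are not sines, and we need to transfer this information to them. Let $Q_j$ be the spectral projector of $\Lambda B$ for the interval $[4^j,4^{j+1})$. Only integers $j$ with $c\le2^j\le C/h$ occur. Let $Z_j$ be the projector onto the sines with $|k|\le2^{j+2}$, let $\Pi$ be the $|\cdot|_1$-orthogonal projector onto $V_h$, and define
\begin{equation}\label{eq:y}
y_i=\sum_jQ_j\Pi Z_j\varphi(t_i).
\end{equation}

We use the following standard estimates for $u\in H_0^1$ and $v,w\in V_h$; see, e.g.,~\cite{Thomee}:
\begin{gather}
|u-\Pi u|_1\le C\mathcal E(u),\qquad\|u-\Pi u\|_{L^2}\le Ch\,\mathcal E(u),\label{eq:ritz}\\
(v,v)\le(v,v)_h\le C(v,v),\qquad|(v,w)_h-(v,w)|\le Ch^2|v|_1|w|_1.\label{eq:lump}
\end{gather}
The first bound in \eqref{eq:ritz} follows by splitting $u$ at $|k|=1/h$ and applying the $H^2$ error estimate to the lower part. The second follows by Aubin--Nitsche duality.

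\begin{lemma}\label{lem:transfer}
The sequence \eqref{eq:y} satisfies $|x_i-y_i|_1\le C\mathcal E_h$.
\end{lemma}

\begin{proof}
Fix $j$ and consider $u\in H_0^1$ with $Z_ju=0$. For such $u$, we have $h|u|_1\le C2^{-j}\mathcal E(u)$. Let $c_j<\infty$ be the smallest constant such that $|Q_j\Pi u|_1\le c_j\mathcal E(u)$ for all of them.

Let $G=(-\Delta)^{-1}$ and $E=(\Lambda B)^{-1}\Pi-\Pi G$. For $w$ in the range of $Q_j$, we have $\|w\|_{L^2}\le2^{-j}|w|_1$. By \eqref{eq:ritz} and \eqref{eq:lump},
\[
|(\nabla Eu,\nabla w)|=|(\Pi u,w)_h-(u,w)|\le Ch^2|u|_1|w|_1+Ch\,\mathcal E(u)\|w\|_{L^2}.
\]
As $Q_j$ is orthogonal with respect to $|\cdot|_1$, this shows $|Q_jEu|_1\le Ch2^{-j}\mathcal E(u)$. Now
\[
Q_j\Pi u=\Lambda B\,Q_j(\Pi Gu+Eu),
\]
where $Z_jGu=0$ and $\mathcal E(Gu)\le4^{-j-2}\mathcal E(u)$. Consequently,
\[
c_j\le4^{j+1}\big(4^{-j-2}c_j+Ch2^{-j}\big),
\]
and hence $c_j\le Ch2^j$. Summing the geometric series gives
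\[
|\Pi\varphi(t_i)-y_i|_1\le\sum_j|Q_j\Pi(I-Z_j)\varphi(t_i)|_1\le C\mathcal E_h.
\]
By C\'ea's lemma and \eqref{eq:ritz}, both $x_i$ and $\Pi\varphi(t_i)$ are within $C\mathcal E_h$ of $\varphi(t_i)$.
\end{proof}

The range of $Z_j$ contains at most $2^{(j+2)d}$ sines. Lemma~\ref{lem:modes} therefore gives
\begin{align*}
\|B^{-R/2}\D^Ry_i\|_B&\le\sum_j\big(\sqrt\Lambda\,2^{-j}\Delta t\big)^R\sup_t|\partial_t^RZ_j\varphi(t)|_1\\
&\le\Gamma_R\big(4\sqrt\Lambda\,\Delta t\big)^R\sum_j2^{(j+2)(1+d/2)}\le C\Gamma_R\big(4\sqrt\Lambda\,\Delta t\big)^Rh^{-1-d/2}.
\end{align*}
Thus Assumption~\ref{ass:disp} holds with $\eps=h$, $\delta_i\le C\mathcal E_h$ and
\[
\Omega(\lambda)=4\sqrt\Lambda\,\Delta t\,\big(C\Gamma_Rh^{-2-d/2}\big)^{1/R}\sqrt\lambda,
\]
where $\sqrt\Lambda\,\Delta t=O(1)$. In case (i) we take $R=\lceil\log(1/h)\rceil$ and obtain $s=O(\log(1/h))$. In case (ii), $s=O(h^{-7/(2R)})$. In both cases $L=O(\log(1/h))$. The error bound follows from \eqref{eq:main} and C\'ea's lemma. The cost bounds follow from \eqref{eq:cost} and its sum over the $N=O(1/h)$ steps.\qed

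\subsection{Incompressibility of the solution time history}

For the analytic data of~\cite{GKR}, the singular values of the history matrix decay exponentially. No such property lies behind Theorem~\ref{thm:pde}.

\begin{proposition}\label{prop:rank}
There are data satisfying Assumption~\ref{ass:flow}(i), with $\mathcal E_h=O(h)$, such that for every $C_0$ and all small $h$, any subspace with root mean square $|\cdot|_1$-distance at most $C_0h$ from $x_0,\dots,x_{N-1}$ has dimension at least $cN/\log N$. Here $c>0$ is independent of $h$.
\end{proposition}

\begin{proof}
Take $d=2$, $a=1$, $T=2\pi$, and polar coordinates $(\varrho,\vartheta)$ about the center of the box. For a smooth function $\sigma\not\equiv0$ supported in $(1/2,1)$, let
\[
\varphi(t)=\sigma(\varrho)\sum_{k\ge2}\frac{\cos k(\vartheta-t)}{k^{5/2}\log k},\qquad g=-\Delta\varphi.
\]
Since $\sum_k1/(k\log^2k)<\infty$, the curve $\varphi$ is bounded in $H^2$ and Lipschitz in $H_0^1$. In particular, $\mathcal E_h=O(h)$. The source is constant along the flow $\Phi_t(\varrho,\vartheta)=(\varrho,\vartheta+t\zeta(\varrho))$, where $\zeta$ is smooth, equals $1$ for $\varrho\le1$ and vanishes for $\varrho\ge3/2$. This flow satisfies Assumption~\ref{ass:flow}(i).

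A subspace as in the statement has root mean square distance $O(h)$ from the whole curve $\varphi$. In $H_0^1$, the time average of $\varphi(t)\otimes\varphi(t)$ has the eigenfunctions $\sigma\cos k\vartheta$ and $\sigma\sin k\vartheta$, with eigenvalues of order $k^{-3}\log^{-2}k$. By the optimality of the proper orthogonal decomposition, every subspace of dimension at most $p$, where $p\ge2$, has root mean square distance at least $c/(p\log p)$ from the curve. Hence $p\log p\ge c'/h$, and the claim follows from $N\sim1/h$.
\end{proof}

\section{Conclusions}

For sequences whose matrices are uniformly equivalent to a fixed one, we have identified the phase speed of the solution as the quantity that determines, up to logarithms, the deterministic cost per step. Neither a compressible history nor slowly varying matrices are needed. For rough data transported by a flow that is analytic in time, the elliptic constraint can be maintained after start-up with polylogarithmically many nearest-neighbor exchanges per step.

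The gain is in matrix-vector products and in locality. We do not claim fewer arithmetic operations than an optimal multigrid solver, and we have neither optimized the constants nor tested the method numerically. The exact power of the logarithm, the treatment of domains with reentrant corners, and the question whether projection with data-dependent weights can attain the same cost remain open.

\end{document}
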